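\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf A short proof that entanglement increases\\ the zero-error capacity of two families of metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared entanglement can raise the rate at which a noisy classical channel carries messages without error.
Bri\"et, Buhrman and Gijswijt proved that for two graphs on binary strings of length $4p-1$, where $p$ is an odd prime and a Hadamard matrix of size $4p$ exists, the entangled capacity exceeds the Shannon capacity by a factor $\Omega(2^{0.752p}/p^{5/2})$.
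We give a short, self-contained proof, which works for every odd prime~$p$ and gives the factor $(27/16)^p/(32p^2)$.
The lower bound on the entangled capacity comes from a single recursion. It uses no cliques, no automorphisms and no large independent sets.
\end{abstract}

\section{Introduction}

Two parties wish to communicate over a noisy channel, and they tolerate no errors.
Shannon~\cite{Shannon} observed that what they can achieve depends only on the \emph{confusability graph}~$G$, in which two input letters are adjacent if they can produce the same output.
The exponential growth rate of the number of messages that can be sent, as the channel is used again and again, is the \emph{Shannon capacity}~$\Theta(G)$.
If the parties may also measure a shared entangled state, one obtains the \emph{entangled capacity}~$\Theta_q(G)$ of Cubitt, Leung, Matthews and Winter~\cite{CLMW}.
The first graphs with $\Theta_q(G)>\Theta(G)$ were found by Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR}.

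Bri\"et, Buhrman and Gijswijt~\cite{BBG} then separated the two capacities on two families of graphs defined by Hamming distance.
Most of their proof concerns the lower bound on~$\Theta_q$.
They turn a Hadamard matrix into a clique, find an orthonormal representation whose dimension matches the size of that clique, prove vertex transitivity, and count automorphisms to pack many disjoint copies of the clique.
The first three steps are carried out separately for each family.

The work closest to ours is that of Bri\"et, Buhrman, Laurent, Piovesan and Scarpa~\cite{BBLPS}, who obtained a separation for one of these families without Hadamard matrices (see also the account in~\cite[Section~3.2]{PSS}).
Their sender transmits $t$ arbitrary letters and remotely prepares quantum states that let the receiver resolve the ambiguity.
This requires some classical side information, which she encodes in an independent set of~$G$.
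One therefore has to construct an exponentially large independent set, choose~$t$ to fit it and estimate the resulting loss.
Combined with the classical bounds of~\cite{BBG}, this method can also be used to recover the main theorem of that paper.

We keep the idea of side information, but send it with \emph{the entangled code that we are constructing}, one channel use shorter.
This gives a recursion on the block length, which can be checked directly from the definition and which any two non-adjacent vertices suffice to start.
There is no combinatorial object to construct and no parameter to choose, and the two families are handled at once.

\section{Our results}

For $n\equiv 3\pmod 4$, the vertices of the graph $H_n$ are the strings in $\{0,1\}^n$ of even weight, and two of them are adjacent if their Hamming distance $\Delta(x,y)$ equals $(n+1)/2$.
Keeping only the strings of weight $(n+1)/2$ gives the induced subgraph~$G_n$.

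\begin{theorem}\label{thm:main}
For every odd prime $p$, with $n=4p-1$ and $G\in\{G_n,H_n\}$,
\[
\frac{\Theta_q(G)}{\Theta(G)}\ \geq\ \frac{1}{32p^2}\Big(\frac{27}{16}\Big)^p .
\]
\end{theorem}

Since $\log_2(27/16)=0.7548\ldots$, this implies the bound $\Omega(2^{0.752p}/p^{5/2})$ of~\cite[Theorem~1]{BBG}, which is stated there for those $p$ that admit a Hadamard matrix of size~$4p$.

The theorem rests on two lemmas, one for each capacity.
A \emph{$d$-dimensional sign representation} of a graph assigns to each vertex $x$ a vector $u[x]\in\{-1,1\}^d$ so that adjacent vertices get orthogonal vectors.

\begin{lemma}\label{lem:lower}
If a graph $G$ has a $d$-dimensional sign representation, then $\Theta_q(G)\geq |V(G)|/d$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For every odd prime $p$, with $n=4p-1$ and $G\in\{G_n,H_n\}$, we have $\Theta(G)\leq (256/27)^p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
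The vectors $u[x]=\big(1,(-1)^{x_1},\dots,(-1)^{x_n}\big)$ satisfy $u[x]\cdot u[y]=n+1-2\Delta(x,y)$, so they form an $(n+1)$-dimensional sign representation of~$G$.
Also $|V(G)|\geq\binom{n}{2p}\geq 2^n/(n+1)$, because no coefficient $\binom ni$ exceeds $\binom n{2p}$.
By Lemma~\ref{lem:lower}, $\Theta_q(G)\geq 2^n/(n+1)^2=16^p/(32p^2)$.
Now divide by the bound of Lemma~\ref{lem:upper}.
\end{proof}

The simplification lies in the proof of Lemma~\ref{lem:lower}. Our proof of Lemma~\ref{lem:upper} is a condensed form of the one in~\cite{BBG}.
As an aside, Section~\ref{sec:tight} shows that Lemma~\ref{lem:lower} gives the exact value of $\Theta_q(H_n)$ whenever a Hadamard matrix of size $n+1$ exists.

\section{The entangled capacity of a graph}

Graphs are finite, simple and nonempty, and $[m]=\{1,\dots,m\}$.
Write $x\simeq y$ if the vertices $x$ and $y$ are equal or adjacent.
The \emph{strong product} $G\boxtimes F$ is the graph on $V(G)\times V(F)$ in which $(x,v)\simeq(y,w)$ exactly when $x\simeq y$ and $v\simeq w$.
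With $\alpha$ the independence number, the Shannon capacity is $\Theta(G)=\sup_k\alpha(G^{\boxtimes k})^{1/k}$.

\begin{definition}[\cite{CLMW,BBG}]
An \emph{entangled code} for $G$ with a finite message set $\mathcal M$ consists of positive semidefinite operators $\rho$ and $\rho(x)_i$, for $x\in V(G)$ and $i\in\mathcal M$, on a common Hilbert space, such that $\rho$ has trace~$1$ and
\begin{enumerate}
\item $\sum_{x}\rho(x)_i=\rho$ for each message $i$,
\item $\rho(x)_i\,\rho(y)_j=0$ whenever $x\simeq y$ and $i\neq j$.
\end{enumerate}
Let $\alpha_q(G)$ be the largest number of messages of such a code,\footnote{The maximum exists. For fixed $x$ the operators $\rho(x)_i\preceq\rho$ have orthogonal ranges, so their sum has operator norm at most~$\|\rho\|$. Summing over $x$ gives $|\mathcal M|\leq|V(G)|$.} and let $\Theta_q(G)=\sup_k\alpha_q(G^{\boxtimes k})^{1/k}$.
\end{definition}

An independent set $\mathcal M$ gives a one-dimensional code, with $\rho=1$ and $\rho(x)_i=\delta_{xi}$. Hence $\alpha_q(G)\geq\alpha(G)$.

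\section{Entanglement-assisted communication}

This section explains the protocol behind Lemma~\ref{lem:lower} and where its ingredients come from. The proofs do not depend on it.

Suppose the sender feeds an arbitrary letter $x$ into the channel.
By measuring her half of a maximally entangled state, she can leave the receiver with the state $u[x]/\sqrt d$, up to one of $d$ known phase patterns. Her outcome $j\in[d]$ tells her which.
The letters compatible with the receiver's channel output have orthogonal vectors, so he can identify $x$ once he learns~$j$.
Thus one use of the channel delivers one of $|V(G)|$ letters and leaves one of $d$ indices still to be delivered.
The sender simply makes that index part of the message for the remaining uses.
Each additional use then multiplies the number of messages by about $|V(G)|/d$.

The measurement is the standard quantum coloring of the orthogonality graph~\cite{BCT,AHKS,CMNSW}.
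Man\v{c}inska, Scarpa and Severini~\cite[Lemma~15]{MSS} turned quantum colorings into entangled codes, and their lemma contains the case of Proposition~\ref{prop:step} below in which $F$ consists of $d$ isolated vertices.
Borrowing a noiseless channel and paying it back is also a known device; see Duan and Wang~\cite{DW} for the no-signalling setting.
We have not seen Lemma~\ref{lem:lower} stated before, although it could also be derived from~\cite{MSS} and the duality theorem of Li and Zuiddam~\cite{LZ}, which rests on Strassen's theory of asymptotic spectra.

\section{Lower bounds on the entangled capacity}

We obtain Lemma~\ref{lem:lower} by iterating the following inequality.

\begin{proposition}\label{prop:step}
If $G$ has a $d$-dimensional sign representation, then for every graph $F$,
\[
\alpha_q(G\boxtimes F)\ \geq\ |V(G)|\cdot\big\lfloor \alpha_q(F)/d\big\rfloor .
\]
\end{proposition}

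\begin{proof}
Let $\omega$ be a primitive $d$th root of unity.
For $x\in V(G)$ and $j\in[d]$, let $P_x^j$ be the orthogonal projection of $\C^d$ onto the line spanned by $(\omega^{j\ell}u[x]_\ell)_{\ell\in[d]}$.
The vectors for $(x,j)$ and $(y,j')$ have inner product $\sum_\ell\omega^{(j'-j)\ell}u[x]_\ell u[y]_\ell$.
This is zero if $x=y$ and $j\neq j'$, and also if $x,y$ are adjacent and $j=j'$. Hence
\begin{equation}\label{eq:P}
\sum_{j\in[d]}P_x^j=I \quad\text{for all $x$},\qquad\qquad P_x^jP_y^j=0\quad\text{for adjacent $x,y$}.
\end{equation}

Put $m=\lfloor\alpha_q(F)/d\rfloor$ and take an entangled code $\rho$, $\rho(v)_{(a,j)}$ for $F$ with message set $[m]\times[d]$.
We define a code for $G\boxtimes F$ with message set $V(G)\times[m]$ by
\[
\sigma=\frac1d\, I\otimes\rho,\qquad\qquad
\sigma(x,v)_{(x,a)}=\frac1d\sum_{j\in[d]}P_x^j\otimes\rho(v)_{(a,j)},
\]
and $\sigma(y,v)_{(x,a)}=0$ for $y\neq x$.
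These operators are positive semidefinite and $\sigma$ has trace~$1$.
Condition~1 holds because $\sum_v\sigma(x,v)_{(x,a)}=\frac1d\sum_jP_x^j\otimes\rho=\sigma$.

For Condition~2, let $(x,v)\simeq(y,w)$ and $(x,a)\neq(y,b)$. Then
\[
\sigma(x,v)_{(x,a)}\,\sigma(y,w)_{(y,b)}
=\frac1{d^2}\sum_{j,j'\in[d]}P_x^jP_y^{j'}\otimes\rho(v)_{(a,j)}\,\rho(w)_{(b,j')}.
\]
As $v\simeq w$, the second tensor factor vanishes unless $a=b$ and $j=j'$.
In that case $x\neq y$, so $x$ and $y$ are adjacent and the first factor vanishes by~\eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $N=|V(G)|$ and $M_k=\alpha_q(G^{\boxtimes k})$.
If $G$ is complete, then its $N$ vectors are pairwise orthogonal, so $N/d\leq 1\leq\Theta_q(G)$.
Otherwise $M_k\geq\alpha(G)^k\geq 2^k$ tends to infinity, and Proposition~\ref{prop:step} with $F=G^{\boxtimes k}$ gives
\[
\Theta_q(G)\ \geq\ \liminf_{k\to\infty}M_k^{1/k}\ \geq\ \liminf_{k\to\infty}\frac{M_{k+1}}{M_k}\ \geq\ \lim_{k\to\infty}\frac{N\lfloor M_k/d\rfloor}{M_k}\ =\ \frac Nd. \qedhere
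\]
\end{proof}

\section{Upper bounds on the Shannon capacity}

As in~\cite{BBG}, we combine the rank argument of Haemers~\cite{Haemers} with the polynomial method of Frankl and Wilson~\cite{FW}.
Fermat's little theorem lets us write the relevant matrix down at once.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Consider the matrix over $\F_p$, indexed by $V(G)$, with entries
\[
A(x,y)=1-\Delta(x,y)^{p-1}.
\]
All vertices have even weight, so $\Delta(x,y)$ is even. It is also less than $4p$, so the odd prime $p$ divides it exactly when it equals $0$ or~$2p$.
Thus $A(x,y)=1$ if $x\simeq y$, and $A(x,y)=0$ otherwise.
An independent set of $G^{\boxtimes k}$ therefore indexes an identity submatrix of $A^{\otimes k}$, and so has at most $\rank(A^{\otimes k})=\rank(A)^k$ elements.

For fixed $x$, the distance $\Delta(x,y)=\sum_\ell(x_\ell+y_\ell-2x_\ell y_\ell)$ is a polynomial of degree one in~$y$.
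Since $y_\ell^2=y_\ell$, each row of $A$ is a linear combination of the functions $y\mapsto\prod_{\ell\in S}y_\ell$ with $S\subseteq[n]$ and $|S|<p$. Hence
\[
\Theta(G)\ \leq\ \rank(A)\ \leq\ \sum_{i=0}^{p-1}\binom ni\ \leq\ \sum_{i=0}^n\binom ni3^{p-i}\ =\ 3^p\Big(\frac43\Big)^{n}\ \leq\ \Big(\frac{256}{27}\Big)^p. \qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Tightness of the lower bound}\label{sec:tight}

The Hadamard clique from which~\cite{BBG} derives $\Theta_q(H_n)\geq 2^{n-1}/(n+1)^2$ can instead be used, in the standard clique-covering bound, to show that the recursion loses nothing.

\begin{proposition}
If $n\equiv3\pmod 4$ and a Hadamard matrix of size $n+1$ exists, then $\Theta_q(H_n)=2^{n-1}/(n+1)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:lower}, with the sign representation from the proof of Theorem~\ref{thm:main}, gives the lower bound.
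For the upper bound, negate rows and columns of the matrix so that its first row and column consist of ones.
Its rows are then the vectors $u[x]$ of a clique $C$ of size $n+1$ in~$H_n$.
The set $V=V(H_n)$ is a group under addition modulo~$2$, and each translate $z+C^k$ with $z\in V^k$ is a clique of $H_n^{\boxtimes k}$.

Given an entangled code for $H_n^{\boxtimes k}$ with $M$ messages, put $T_{z,i}=\sum_{x\in z+C^k}\rho(x)_i$.
Then $0\preceq T_{z,i}\preceq\rho$ and $T_{z,i}T_{z,j}=0$ for $i\neq j$, so $\|\sum_iT_{z,i}\|\leq\|\rho\|$.
Each vertex lies in $z+C^k$ for exactly $|C|^k$ values of $z$, so $\sum_{z,i}T_{z,i}=M|C|^k\rho$.
Taking norms gives $M\leq(|V|/|C|)^k$.
\end{proof}

\end{document}
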